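# Gradient Flow on Symmetric Data: Neuron Splitting and the Worst KKT Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Li, Wang and Arora (2021) proved that gradient flow from small initialization trains a two-layer Leaky ReLU net to the global max margin on symmetric, linearly separable data, and that the learned classifier is linear. Their proof assumes that certain trajectories do not branch, and they ask whether this technical assumption can be replaced. We show that the theorem is false without it. For every leak $\alpha\in(0,1)$ and every large width, we construct a symmetric, linearly separable dataset in $\mathbb R^4$ on which, with probability close to one and at all sufficiently small initialization scales, every trajectory converges to a nonlinear classifier. Its margin is arbitrarily close to $\frac{2\alpha}{1+\alpha}$ times the optimum. This factor is tight, because every KKT direction attains at least this fraction. In the worst case, small random initialization therefore guarantees no more margin than the KKT conditions do.

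## 1 Introduction

A common explanation for the generalization of overparametrized nets is that training prefers solutions with large margin. For linear logistic regression this is a theorem (Soudry et al., 2018). For homogeneous nets, gradient flow that fits the data converges in direction to a KKT point of margin maximization (Lyu and Li, 2020; Ji and Telgarsky, 2020). That problem is nonconvex, so the quality of the limit depends on the whole trajectory.

Lyu et al. (2021) gave one of the few analyses that reach the global optimum at finite width. They study two-layer Leaky ReLU nets on linearly separable data that are *symmetric*, meaning closed under $(x,y)\mapsto(-x,-y)$. From small initialization, the neurons form two clusters. The net then imitates a two-neuron net, which converges to the max-margin linear classifier.

The imitation step uses a *non-branching assumption*: gradient flow must be unique from small two-cluster parameters. It is natural to regard this as an artifact of the proof. Non-uniqueness occurs only at kinks of the activation, and one expects random initialization to avoid the exceptional trajectories. Appendix I.2 of their paper proposes replacing the assumption as future work.

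### 1.1 Our Contribution

We show that **the non-branching assumption cannot be dropped** (Theorem 4.2). Our datasets satisfy every other hypothesis of Lyu et al., and we use the same Gaussian initialization. The failure has positive probability at every width $m\ge3$, and probability close to one at large widths. It holds for every trajectory, so it does not rely on an adversarial choice of subgradients.

We also determine **exactly how much margin can be lost**. Every KKT direction has at least $\frac{2\alpha}{1+\alpha}$ of the optimal margin (Proposition 4.1), and our examples approach this ratio. For $\alpha=0.01$, gradient flow can end with less than 2% of the optimal margin. The same ratio is attained by a single neuron, but the chance that initialization produces neurons of only one sign is $2^{-(m-1)}$. In our examples both signs carry about half of the weight.

The mechanism is **neuron splitting**. The dataset has a mirror symmetry, which makes one cluster reach two kinks at once. There, differences between its neurons of the order of the initialization scale grow to constant size. The three resulting groups are then delivered into a region from which the monotonicity of the margin forbids escape.

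Finally, at each fixed small initialization scale, **the failure holds on an open set of symmetric datasets** (Corollary 4.3).

## 2 Related Works

**Global Margin Maximization.** Global optimality is known under suitable conditions for very wide nets (Chizat and Bach, 2020; Ji and Telgarsky, 2020) and for orthogonally separable data (Phuong and Lampert, 2021). Zhang et al. (2025) show that on symmetric data a two-layer Leaky ReLU net evolves like a linear net, provided its weights have rank one and its positive and negative output weights have equal norms. Random initialization violates the second condition by about $m^{-1/2}$. Our construction amplifies this imbalance.

**Negative Results.** Vardi et al. (2022) give ReLU examples in which gradient flow converges to a KKT point that is not even locally optimal. Boursier and Flammarion (2025) show that early alignment can lead to spurious stationary points in regression. Closest to ours are two examples of Lyu et al. (2021). One is a nonlinear KKT direction on symmetric data, which gradient flow is not shown to reach. The other forces a suboptimal linear classifier by adding three points that destroy the symmetry. We keep the symmetry and lose both optimality and linearity.

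**Non-unique Trajectories.** Kumar and Haupt (2024) adopt a non-branching assumption for two-homogeneous nets and illustrate it with a branching example. Loss of uniqueness where switching surfaces intersect is known in piecewise smooth dynamics (Filippov, 1988; Jeffrey, 2016). We show that random initialization can be drawn into such an intersection, and we identify the branch that it selects.

## 3 Preliminaries

### 3.1 Margins and Gradient Flow

Let $\phi(z)=\max\{z,\alpha z\}=cz+\bar c|z|$, where $c=\frac{1+\alpha}2$ and $\bar c=\frac{1-\alpha}2$. The net is $f_\theta(x)=\sum_{k=1}^m a_k\phi(\langle w_k,x\rangle)$. For data $(x_i,y_i)_{i\le n}$, with repetitions allowed, put

$$\mathcal L(\theta)=\frac1n\sum_i\ell(y_if_\theta(x_i)),\qquad \ell(q)=\ln(1+e^{-q}),\qquad \gamma(\theta)=\frac{\min_i y_if_\theta(x_i)}{\|\theta\|^2}.$$

Let $\gamma^*=\max_\theta\gamma(\theta)$ and $\mu=\frac1n\sum_iy_ix_i$. Gradient flow is $\dot\theta\in-\partial^\circ\mathcal L(\theta)$, with Clarke's subdifferential. It starts at $\sigma\bar\theta$, where $\bar w_k\sim\mathcal N(0,I)$ and $\bar a_k\sim\mathcal N(0,c_{\rm init}^2)$ are independent. We use two known results.

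**Theorem 3.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *Suppose that $n\mathcal L(\theta)<\ln2$ at some time. From then on, the smoothed margin $\tilde\gamma(\theta)=\ell^{-1}(n\mathcal L(\theta))/\|\theta\|^2\le\gamma(\theta)$ is nondecreasing. Moreover $\mathcal L\to0$, $\|\theta\|\to\infty$, and $\theta/\|\theta\|$ converges to a KKT direction, that is, the direction of a KKT point of $\min\{\frac12\|\theta\|^2: y_if_\theta(x_i)\ge1\ \forall i\}$.*

**Theorem 3.2** (Lyu et al., 2021, Theorem 4.2). *On symmetric, linearly separable data with $m\ge2$, we have $\gamma^*=c\gamma_{\rm lin}/2$, where $\gamma_{\rm lin}=\max_{\|w\|=1}\min_iy_i\langle w,x_i\rangle$.*

### 3.2 Dynamics on Symmetric Data

We describe a symmetric dataset by a set $X$ of positive examples, with weights $\omega_x$ that are integer multiples of a number $\omega$. The dataset contains $\omega_x/\omega$ copies of both $(x,1)$ and $(-x,-1)$. Rescaling all inputs only rescales $\theta$ and time, so we ignore the constraint $\|x\|\le1$ in the construction.

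Given signs $s_k\in\{\pm1\}$, set $v_k=s_kw_k$ and $r_k=s_ka_k$. The margins of $(x,1)$ and $(-x,-1)$ are

$$q_x^\pm=\sum_kr_k\big(c\langle v_k,x\rangle\pm\bar cs_k|\langle v_k,x\rangle|\big).$$

Let $g(q)=1/(1+e^q)$ and $g_x^\pm=g(q_x^\pm)$. After a linear change of time, every gradient flow trajectory satisfies

$$\begin{gathered}\dot v_k=r_kF_k,\qquad \dot r_k=\langle v_k,F_k\rangle,\qquad F_k=\sum_{x\in X}\omega_x\Phi_{k,x}\,x,\\ \Phi_{k,x}=c(g_x^++g_x^-)+\bar cs_k\varsigma_{k,x}(g_x^+-g_x^-).\end{gathered}\tag{1}$$

Here $\varsigma_{k,x}$ is the sign of the *pre-activation* $\langle v_k,x\rangle$. At a *kink*, where the pre-activation vanishes, it is any value in $[-1,1]$. Always $\alpha(g_x^++g_x^-)\le\Phi_{k,x}\le g_x^++g_x^-$. A crossing of a kink is *transversal* if, near it, the derivative of the pre-activation has a fixed sign and is bounded away from zero for all choices of the $\varsigma$'s.

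Put $I_{kl}=r_kr_l-\langle v_k,v_l\rangle$. Direct calculation gives

$$\dot I_{kl}=\langle r_lv_k-r_kv_l,F_k-F_l\rangle,\qquad \Big\|\frac{v_k}{r_k}-\frac{v_l}{r_l}\Big\|^2=\frac{2I_{kl}}{r_kr_l}-\frac{I_{kk}}{r_k^2}-\frac{I_{ll}}{r_l^2}.\tag{2}$$

So $I_{kk}$ is conserved, and $I_{kl}$ is conserved while $k$ and $l$ have the same sign $s$ and the same activation pattern. These are the balancedness laws of Du et al. (2018) and Arora et al. (2018).

## 4 Training on Symmetric Data without Non-branching

### 4.1 A Guarantee for Every KKT Direction

The following bound comes from correlating each neuron with the linear separator, as in Brutzkus et al. (2018).

**Proposition 4.1.** *On symmetric, linearly separable data with $m\ge2$, every KKT direction has $\gamma(\theta)\ge\frac{2\alpha}{1+\alpha}\gamma^*$.*

### 4.2 Convergence to Nearly the Worst KKT Margin

Theorem 4.3 of Lyu et al. assumes symmetry, linear separability, $\langle\mu,x_i\rangle\ne0$ for all $i$, and non-branching. It concludes that with probability $1-2^{-(m-1)}$, for all small $\sigma$, the limit is linear and has margin $\gamma^*$. Our main result shows what happens without the last assumption.

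**Theorem 4.2.** *Fix $\alpha,\delta\in(0,1)$. For every $m\ge3$ there exist $\sigma_0>0$, a compact set $\mathcal E$ of parameters, and a symmetric, linearly separable dataset $\mathcal S$ in the unit ball of $\mathbb R^4$, with 32 distinct inputs and $\langle\mu,x_i\rangle\ne0$ for all $i$, such that the following holds. For every $\bar\theta\in\mathcal E$ and every $\sigma\in(0,\sigma_0)$, every gradient flow trajectory from $\sigma\bar\theta$ drives the loss to zero and converges in direction to some $\theta^\infty$. The decision boundary of $f_{\theta^\infty}$ is not a hyperplane, and*

$$\gamma(\theta^\infty)<\Big(\frac{2\alpha}{1+\alpha}+\delta\Big)\gamma^*.$$

*Moreover $\Pr[\bar\theta\in\mathcal E]>0$, and $\Pr[\bar\theta\in\mathcal E]\ge1-\delta$ when $m\ge m_0(\alpha,\delta)$.*

The dataset has repeated inputs and an exact mirror symmetry. At a fixed initialization scale, neither is needed.

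**Corollary 4.3.** *For each $\sigma<\sigma_0$, the conclusions of Theorem 4.2 hold at that scale, with the same $\mathcal E$, for all symmetric datasets of the same size that are sufficiently close to $\mathcal S$.*

Thus, even in a version of the positive theorem restricted to generic datasets, the admissible initialization scale could not be locally bounded below.

## 5 Construction and Proof Sketch

Coordinates of $\mathbb R^4$ are numbered $0,1,2,3$. Set $\rho=\alpha+\delta\bar c/2\in(\alpha,c)$. Choose $\delta_0>0$ and $R>4$ such that an $\mathcal N(0,3)$ variable lies in $(\delta_0,R\delta_0/4)$ with probability greater than $(1-\delta)/2$. All lemmas are proved in the appendices.

### 5.1 A Trap for Three Groups of Neurons

Let $\mathcal T$ consist of the eleven points $z=\rho z^\circ/(c-\bar c\beta)$ below. Each has a prescribed pattern of signs for two positive groups and one negative group.

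| $z^\circ$ | $\beta$ | $(\varsigma_1,\varsigma_2,\varsigma_3)$ for upper / lower sign |
|---|---|---|
| $(1,\pm2,0,\alpha/\rho-1)$ | $1$ | $(-,-,+)$ / $(+,+,-)$ |
| $(1,0,0,1/\alpha)$ | $0$ | $(+,+,+)$ |
| $(1,1,\pm1,1/\alpha)$ and $(1,1,\pm1,2/\alpha)$ | $0$ | $(+,-,+)$ / $(-,+,+)$ |
| $(1,2,\pm2,1/\alpha)$ | $1/2$ | $(+,-,+)$ / $(-,+,+)$ |
| $(1,2+1/R,\pm2,1/\alpha)$ | $(1-1/R)/2$ | $(+,-,+)$ / $(-,+,+)$ |

Every $z\in\mathcal T$ has $z_0>0$ and $z_0+z_3\ge1$. For $U=(U_1,U_2,U_3)\in(\mathbb R^4)^3$ and $u=U_1+U_2+U_3$, define

$$L_z(U)=c\langle u,z\rangle-\bar c\,|\langle\varsigma_1U_1+\varsigma_2U_2-\varsigma_3U_3,z\rangle|,$$

$$\mathcal P(\rho')=\{U:u_0=1,\ L_z(U)\ge\rho'\text{ for all }z\in\mathcal T\}.$$

If three groups have the prescribed patterns and $U_j$ is the sum of $r_kv_k$ over group $j$, then $L_z(U)=\min(q_z^+,q_z^-)$. Fixing the patterns makes $\mathcal P(\rho')$ a polyhedron, as in Pilanci and Ergen (2020).

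**Lemma 5.1.** *The set $\mathcal P(\rho)$ consists of the triples*

$$U_1=\tfrac14(1,-\lambda_1,1+\lambda_1,0),\quad U_2=\tfrac14(1,-\lambda_2,-1-\lambda_2,0),\quad U_3=e_0-U_1-U_2,$$

*with $\lambda_1,\lambda_2\in[1,2R-1]$. Every $U$ with $u_0=1$ has $\min_zL_z(U)\le\rho$. For some $\rho_0\in(0,\rho)$, the set $\mathcal P(\rho_0)$ is compact, and on it the $U_j$ are linearly independent, $U_{j,0}>1/8$, and $\varsigma_j\langle U_j,z\rangle>0$ for all $z\in\mathcal T$.*

Fix $\rho_0<\rho_1<\rho_2<\rho$. The rest of the construction steers gradient flow into this trap.

### 5.2 Good Initializations and the Dataset

Given $\bar\theta$, let $b_k=\bar w_{k,0}+\bar a_k$, $s_k=\operatorname{sgn}b_k$ and $p_k=b_k^2/\|b\|^2$. Let $P_\pm=\sum_{s_k=\pm1}p_k$, and let $\Delta=P_+-P_-$ be the *imbalance*.

Let $\bar h=(s_k\bar w_{k,2})_k$. Let $\zeta$ be its component orthogonal to the plane $\Pi\subset\mathbb R^m$ spanned by the two vectors $(\sqrt{p_k}\,\mathbf 1[s_k=\pm1])_k$. The three groups are

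$$K_1=\{k:s_k=1,\zeta_k>0\},\quad K_2=\{k:s_k=1,\zeta_k<0\},\quad K_3=\{k:s_k=-1\},$$

with masses $P_j=\sum_{k\in K_j}p_k$.

**Lemma 5.2.** *For every small $\eta>0$ and every $m\ge3$, there are $\Delta_0\in(0,\eta/R]$ and a compact set $\mathcal K$ of positive probability on which:*

- *$b_k\ne0$ for all $k$, and $\zeta_k\neq0$ whenever $s_k=1$;*
- *$\Delta\in[\Delta_0,R\Delta_0/4]$, and $|P_j-1/4|\le\eta$ for $j=1,2$.*

*For large $m$, we can take $\Pr[\mathcal K]\ge(1-\delta)/2$.*

We set $\mathcal E=\mathcal K\cup(-\mathcal K)$, which is a disjoint union. Since $f_{-\theta}(x)=-f_\theta(-x)$ and $\mathcal L(-\theta)=\mathcal L(\theta)$, it suffices to treat $\mathcal K$.

Parameters are chosen in this order: $B$ large, $\eta$ small, then $m$ and $\mathcal K$, then $\kappa$ small, $N$ large, $\tau_3$ large, $\epsilon$ small, and finally $\sigma$ small. The numbers $B$ and $\eta$, and the constants in $O(\eta)$, depend only on $\alpha$ and $\delta$. With $H>0$ from Lemma 5.3, put

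$$\vartheta=\frac{cH^2}{N^2},\quad \nu=\frac\epsilon B,\quad \Lambda=\frac1{B\epsilon},\quad \omega=e^{-(cB-\rho_2)\Lambda},\quad D=\operatorname{diag}\Big(1,\frac1{H\epsilon^2},\frac1{H\epsilon^3},\frac1\epsilon\Big).$$

The set $X$ consists of five *control points* and eleven *trap points*. Weights are rounded up to multiples of $\omega$.

| name | point | weight |
|---|---|---|
| clock | $(\epsilon,0,0,0)$ | $1/(c\epsilon)$ |
| tilt | $(1,1/\epsilon,0,0)$ | $\epsilon^2$ |
| centering | $(\kappa^{4/3},-1/\epsilon,0,0)$ | $\kappa\epsilon^2$ |
| splitters $x_\pm$ | $(\vartheta,1/\epsilon,\pm1/\epsilon^2,0)/N$ | $Ne^N\epsilon^4$ |
| trap | $\nu Dz$ for $z\in\mathcal T$ | $\omega$ |

The dataset is invariant under reflection of coordinate 2. We call a quantity *negligible* if it is at most $e^{-\Omega(1/\epsilon)}$. We write poly for a fixed power of $1/\epsilon$, and $O_\epsilon$ when constants may depend on $\epsilon$.

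For small $\epsilon$, the vector $(1,0,0,\epsilon)$ has inner product at least $\nu$ with every $x\in X$. So the data are linearly separable, and Theorem 3.2 gives

$$\gamma^*\ge\frac{c\nu}{2\sqrt{1+\epsilon^2}}.\tag{3}$$

The mean $\mu$ is a positive multiple of

$$\tilde\mu=c\sum_x\omega_xx=\big(1+O(\epsilon^2),\ c(1-\kappa)\epsilon+O(\epsilon^3),\ 0,\ \text{negligible}\big).$$

Comparing with the table shows that $\langle\mu,x\rangle\ne0$ for all $x\in X$.

### 5.3 Phase I: The Two Clusters Separate

The clock makes all neurons grow along $e_0$, while the other control points move them sideways. Use the variables

$$\tau=\tfrac12\sigma\|b\|e^{\|\tilde\mu\|t},\qquad Y_k=\frac{v_{k,1}}{\epsilon\sqrt{p_k}},\qquad Z_k=\frac{v_{k,2}}{\epsilon^2\sqrt{p_k}}.$$

Primes denote $d/d\tau$. Lemma 5.5 will show that the flow approaches the *limit system*

$$Y_k'=\Phi_{k,\rm tilt}-\kappa\Phi_{k,\rm cen},\qquad Z_k'=e^N(\Phi_{k,x_+}-\Phi_{k,x_-}),\qquad Y(0)=Z(0)=0.\tag{4}$$

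Here the pre-activations $\pi_k$ on the tilt, centering and splitter points are, respectively,

$$\tau+Y_k,\qquad\kappa^{4/3}\tau-Y_k,\qquad(\vartheta\tau+Y_k\pm Z_k)/N.$$

The margins are $q^\pm=\tau\sum_kp_k(c\pi_k\pm\bar cs_k|\pi_k|)$, and $\Phi$ is as in (1). The equation for $Y$ involves neither $Z$ nor $H$.

The tilt point pushes the lighter cluster slightly further than the heavier one. The centering point then pushes both back until they lie on opposite sides of zero.

**Lemma 5.3.** *There are $H>0$ and $\lambda=\lambda(\Delta)\in[1,R]$ such that, for small $\kappa$, the following holds uniformly on $\mathcal K$. The equation for $Y$ has a unique solution. It has the form $Y_k=Y_{s_k}$, and each neuron crosses one kink, transversally. Write $d=Y_--Y_+$ and $\bar Y=P_+Y_++P_-Y_-$.*

1. *$Y_->0$ on $(0,\infty)$. The function $Y_+$ is positive until a time $\tau_c^0>2$, near which $Y_+'\in[-2\kappa,-\kappa/2]$.*
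2. *On $[\tau_c^0,\infty)$, we have $d\ge\lambda H$, $|Y_+|\le2\lambda H$ and $\inf\bar Y>0$.*
3. *As $\tau\to\infty$, both terms of $Y_\pm'$ are $e^{-\Omega(\tau^2)}$, and $Y_\pm\to H(\mp\lambda+O(\eta))$.*

### 5.4 Phase II: The Positive Cluster Splits

Let $\tau_c$ be the first positive zero of $\vartheta\tau+Y_+$. It tends to $\tau_c^0$ as $N\to\infty$. At $\tau_c$, the positive cluster meets the kinks of both splitters, and (4) branches. The function $Z\equiv0$ remains a solution. We are interested in another one, which has the *split pattern*: the signs on $(x_+,x_-)$ are $(+,-)$ for $K_1$, $(-,+)$ for $K_2$ and $(+,+)$ for $K_3$.

**Lemma 5.4.** *For large $N$, exactly one solution $Z$ vanishes up to $\tau_c$ and has the split pattern just afterwards. After $\tau_c$, each positive neuron crosses one more splitter kink, transversally, and negative neurons cross none. For $k\in K_j$, the pair $(Y_k,Z_k)$ converges to $H(\xi_j+O(\eta))$, where*

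$$\xi_1=(-\lambda,1+\lambda),\qquad\xi_2=(-\lambda,-1-\lambda),\qquad\xi_3=(\lambda,0).$$

The key step is that random initialization selects this branch.

**Lemma 5.5.** *Fix a large $\tau_3$. Let $\sigma\to0$ and then $\epsilon\to0$. Uniformly over $\bar\theta\in\mathcal K$, solutions of (1), and $\tau\le\tau_3$, both $r_k$ and $v_{k,0}$ approach $\sqrt{p_k}\,\tau$, and $(Y,Z)$ approaches the solution of Lemmas 5.3 and 5.4. At $\tau_3$, the numbers $v_{k,3}$ are negligible, and so is $I_{kl}$ for $k,l$ in the same group.*

### 5.5 Phase III: Entering the Trap

The clock now lengthens the neurons while their sideways components barely move. The weight $\omega$ keeps the trap points irrelevant until $Dv_k$ points approximately along $(1,\xi_j,0)$. These are the directions in Lemma 5.1 with $\lambda_1=\lambda_2=\lambda$.

**Definition 5.6.** A parameter is *trapped* if:

1. $r_k>0$ and $v_{k,0}>1$ for all $k$, all pre-activations on control points are positive, and each group has its prescribed strict signs on the trap points;
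2. $|I_{kl}|<\epsilon^8$ for $k,l$ in the same group, including $k=l$;
3. $n\mathcal L<\ln2$ and $\tilde\gamma>\nu\rho_1/2$.

**Lemma 5.7.** *For small $\epsilon$ there is $\sigma_0>0$ such that every solution of (1) from $\sigma\bar\theta$, with $\bar\theta\in\mathcal K$ and $\sigma<\sigma_0$, reaches a trapped parameter.*

### 5.6 Phase IV: No Escape

**Lemma 5.8.** *For small $\epsilon$, gradient flow from a trapped parameter never meets a kink. Its limit direction has a nonlinear decision boundary and margin at most $\nu\rho/2$.*

By (3), the margin ratio is at most $\sqrt{1+\epsilon^2}\,\rho/c$. For small $\epsilon$ this is less than $\frac{2\alpha}{1+\alpha}+\delta$. Together with Theorem 3.1 and Lemmas 5.2 and 5.7, this proves Theorem 4.2.

## 6 Conclusions and Future Works

On symmetric, linearly separable data, vanishing initialization alone guarantees neither a linear classifier nor a margin ratio better than $\frac{2\alpha}{1+\alpha}$. A cluster formed early in training can split later, and the split can decide the limit.

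Our dataset depends on the width and has very large multiplicities. The result concerns gradient flow, and we make no claim for gradient descent with a fixed step size. It remains to determine how small $n$ can be, and what width suffices for margin maximization as a function of the linear margin.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.
- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
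- A. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- M. Jeffrey. Exit from sliding in piecewise-smooth flows: deterministic vs. determinacy-breaking. Chaos, 2016.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- A. Kumar, J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. TMLR, 2024.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS, 2021. arXiv:2110.13905.
- M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
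- G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
- Y. Zhang, A. Saxe, P. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.

## A Proofs for the KKT Bound, the Trap and the Initialization

**Proof of Proposition 4.1.** The KKT conditions give $\lambda_i\ge0$, supported on the points of least margin, and $h_{ki}\in[\alpha,1]$, such that

$$w_k=a_k\sum_i\lambda_ih_{ki}y_ix_i,\qquad \|w_k\|^2=a_k^2=\sum_i\lambda_iy_ia_k\phi(\langle w_k,x_i\rangle).$$

Summing the second identity over $k$ gives $\gamma(\theta)=1/(2\sum_i\lambda_i)$. For a nonzero neuron, take the inner product of the unit vector $w_k/a_k$ with the max-margin linear separator. This gives $1\ge\alpha\gamma_{\rm lin}\sum_i\lambda_i$. Hence $\gamma(\theta)\ge\alpha\gamma_{\rm lin}/2=(\alpha/c)\gamma^*$. ∎

**Proof of Lemma 5.1.** With $E=\langle\varsigma_1U_1+\varsigma_2U_2-\varsigma_3U_3,z^\circ\rangle$, the constraint $L_z\ge\rho$ reads

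$$c(\langle u,z^\circ\rangle-1)\ge\bar c(|E|-\beta).$$

In row 1, $|E|=|\langle u,z^\circ\rangle|$, so the constraint is $\langle u,z^\circ\rangle\ge1$. The two points give $(1-\alpha/\rho)u_3\le-2|u_1|$. Row 2 implies $u_3\ge0$, so $u_1=u_3=0$. Row 3 then implies $u_2=0$. Thus $u=e_0$, and all constraints reduce to $|E|\le\beta$.

In rows 3–5, $E=2\langle U_j,z^\circ\rangle-1$, with $j=1$ for the upper sign and $j=2$ for the lower sign. The remaining constraints are as follows.

- Row 3 says that $U_{j,3}=0$ and $U_{j,0}+U_{j,1}\pm U_{j,2}=1/2$.
- Row 2 then says that $U_{3,0}=1/2$.
- In row 4, $E=1-2U_{j,0}$, so $U_{j,0}\ge1/4$. Hence $U_{1,0}=U_{2,0}=1/4$, and $U$ has the stated form.
- In row 5, $E=(1-\lambda_j/R)/2$, so the constraint is $\lambda_j\in[1,2R-1]$.

On $\mathcal P(\rho)$, the point of row 2 has $L_z=\rho$. So no $U$ with $u_0=1$ has $\min_zL_z>\rho$.

The signs in rows 1 and 2 follow from $\lambda_j\ge1$. For the upper sign in rows 3–5, we have $\langle U_1,z^\circ\rangle\in(0,3/4]$ and $\langle U_2,z^\circ\rangle<0$. The three inner products sum to 1, so $\langle U_3,z^\circ\rangle>0$. The lower sign is symmetric. The vectors $U_1,U_2,e_0$ are linearly independent, and hence so are $U_1,U_2,U_3$.

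The polyhedra $\mathcal P(\rho')$ with $\rho'\le\rho$ share their recession cone, so they are compact. They decrease to $\mathcal P(\rho)$ as $\rho'\uparrow\rho$. The open conditions therefore persist on some $\mathcal P(\rho_0)$. ∎

**Proof of Lemma 5.2.** As $m\to\infty$, the central limit theorem gives $\sqrt m\,\Delta\Rightarrow\mathcal N(0,3)$. The vector $\bar h$ is standard Gaussian and independent of $b$. For $s_k=1$,

$$\zeta_k=\bar h_k-b_k\,\frac{\sum_{s_l=1}b_l\bar h_l}{\sum_{s_l=1}b_l^2},$$

and the fraction tends to zero almost surely. The law of large numbers gives $P_1,P_2\to1/4$. Also, $\zeta_k\ne0$ almost surely when there are at least two positive neurons. For large $m$, take $\Delta_0=\delta_0/\sqrt m$ and use inner regularity of the Gaussian measure.

For the remaining $m\ge3$, take $\Delta_0=\eta/R$. Choose $b_1=b_2>0$ and $\bar h_1\ne\bar h_2$, and make the other $b_k$ negative with $\Delta\in(\Delta_0,R\Delta_0/4)$. A small closed ball around such a parameter serves as $\mathcal K$. ∎

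## B Proofs for Phase I

**Proof of Lemma 5.3.** We analyze a solution of the form $Y_k=Y_{s_k}$ and show that its crossings are transversal. Uniqueness follows, because the equation is locally Lipschitz between crossings, and at a transversal crossing all neurons of a cluster must cross at once.

*The tilt point alone.* For $\kappa=0$, we have $d'=(1-\alpha)(g^--g^+)$ and

$$q^+-q^-=\bar c\,\tau\big(\Delta(2\tau+Y_++Y_-)-d\big).$$

By the mean value theorem, $d'=\psi(\tau)\big(\Delta(2\tau+Y_++Y_-)-d\big)$, where $0<\psi(\tau)\le\tau e^{-\alpha\tau^2}$. So $Y_\pm$ increase to positive limits whose difference is $d^0=\Delta S(\Delta)$, with

$$S(\Delta)=\int_0^\infty\psi(\tau)(2\tau+Y_++Y_-)\,e^{-\int_\tau^\infty\psi}\,d\tau.$$

The function $S$ is positive on $[0,1/2]$, and it is continuous by dominated convergence. For small $\eta$, we have $S(\Delta)/S(0)\in[1/2,2]$ on $\mathcal K$. Set $H=\Delta_0S(0)/4$ and $\lambda=d^0/(2H)$. Then $\lambda\in[1,R]$.

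*Adding the centering point.* In the rest of this proof, $o(1)$ refers to $\kappa\to0$. Since $Y_k\ge-2\kappa\tau$, the tilt term is at most $2e^{-\alpha\tau^2/2}$, and its Lipschitz constant in $Y$ is integrable in $\tau$.

Let $V=\kappa^{4/3}\tau-\bar Y$. Both margins of the centering point lie between $\alpha\tau V$ and $\tau V$. This is clear if the two pre-activations have the same sign. If they have opposite signs, the margins equal these two values. There are four stages.

1. For $\tau\le\kappa^{-1/2}$, Grönwall's inequality keeps $Y$ within $O(\kappa^{1/2})$ of the solution for $\kappa=0$. Since also $Y_\pm'(0)=c(1-\kappa)$, both centering pre-activations are negative.

2. Next, while $V\le-\kappa^{1/4}$, the centering margins are at most $-\alpha\kappa^{-1/4}$. So $Y_\pm'=-(1+\alpha)\kappa(1+o(1))$ for all choices of $\varsigma$. This stage ends at a time $\Theta(1/\kappa)$, with $\bar Y=o(1)$ and $d=d^0+o(1)$. During it, the positive cluster crosses the centering kink transversally and then crosses zero.

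3. Next, while $V\le0$, we have $Y_\pm'\in[-2\kappa,-\alpha\kappa/2]$. So $V$ reaches zero at a time $\bar\tau=\Theta(1/\kappa)$, after $Y_\pm$ have moved by $O(\kappa^{1/4})$. At that time $\bar Y=\Theta(\kappa^{1/3})$.

4. After $\bar\tau$, we have $V'\ge\kappa^{4/3}/2$. The centering term is at most $2\kappa\exp(-\alpha\kappa^{4/3}\tau(\tau-\bar\tau)/2)$, whose integral is $O(\kappa^{2/3})$. So $\bar Y$ remains $\Theta(\kappa^{1/3})$. The negative cluster crosses the centering kink at a time $\Theta(\kappa^{-4/3})$. Both terms of $Y_-'$ are then $o(\kappa^{4/3})$, so this crossing is transversal.

Finally, $Y_\pm=\bar Y\mp P_\mp d$ and $P_\pm=1/2+O(\eta)$. This gives all three claims. ∎

## C Proofs for Phase II

### C.1 The Split Solution

**Proof of Lemma 5.4.** Here $o(1)$ refers to $N\to\infty$. Put $A_\pm=\vartheta\tau+Y_\pm$ and $\bar A=\vartheta\tau+\bar Y=A_++P_-d$. We solve the equation with the split pattern frozen, and check that the pattern holds. The solution is constant on groups, so write $Z=(Z_1,Z_2,Z_3)$.

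With $W=\sum_jP_jZ_j$, the four splitter margins are $\tau/N$ times

$$c(\bar A+W)\pm\bar c\big(2P_1(A_++Z_1)-\bar A-W\big),\qquad c(\bar A-W)\pm\bar c\big(2P_2(A_+-Z_2)-\bar A+W\big).$$

The gradients $\Gamma_1,\dots,\Gamma_4$ of these expressions in $Z$ span $\mathbb R^3$ and sum to zero. All four margins equal $\bar q=c\tau\bar A/N$ at

$$Z^*=\Big(\frac{\bar A}{2P_1}-A_+,\ \ A_+-\frac{\bar A}{2P_2},\ \ \frac{(P_1-P_2)A_+}{P_3}\Big).$$

Put $E=Z-Z^*$ and $P=\operatorname{diag}(P_1,P_2,P_3)$. The equation becomes

$$PZ'=e^N\sum_i\big(g(q_i)-g(\bar q)\big)\Gamma_i,\qquad q_i=\bar q+\frac\tau N\langle\Gamma_i,E\rangle.\tag{5}$$

At $Z^*$, the pre-activations of group $j\in\{1,2\}$, multiplied by $N$, are

$$\frac{\bar A}{2P_j}\qquad\text{and}\qquad-\frac{P_-d+(1-4P_j)A_+}{2P_j}.$$

By Lemma 5.3, the second is at most $-H/2$ whenever $\tau\ge\tau_c$ and $\vartheta\tau\le2H$. The corresponding values for group 3 are then at least $\bar A/(2P_3)$. So $Z^*$ has the split pattern with slack $\Omega(\min\{\bar A,H\})$, which is bounded below independently of $N$.

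Write $\|E\|_P^2=\langle E,PE\rangle$. Each product $(g(q_i)-g(\bar q))\langle\Gamma_i,E\rangle$ is nonpositive, and $\max_i\langle\Gamma_i,E\rangle=\Omega(\|E\|_P)$. Also $|g'(q)|\ge e^{-q}/4$ for $q\ge0$. Hence, for a constant $c_1>0$,

$$\|E\|_P'\le\|(Z^*)'\|_P-c_1e^{N-\bar q}\min\{1,\tau\|E\|_P/N\}.\tag{6}$$

*Leaving the kinks.* Use the fast time $s=e^N\tau_c(\tau-\tau_c)/(4N)$. On bounded intervals of $s$, the margins tend to zero. So the solution of (5) converges in $C^1$ to

$$(\mathrm{Id}-e^{-Js})Z^*(\tau_c),\qquad J=P^{-1}\sum_i\Gamma_i\Gamma_i^\top.$$

The eigenvalues of $J$ are positive. For masses $(1/4,1/4,1/2)$, the vector $Z^*(\tau_c)=d\cdot(1,-1,0)$ is an eigenvector, by mirror symmetry. The matrix $(\mathrm{Id}-e^{-Js})/\min\{s,1\}$ is continuous in the masses, uniformly in $s>0$. Thus, for small $\eta$ and large $N$,

$$Z_1,\,-Z_2\ge\Omega(d\min\{s,1\}),\qquad|Z_3|\le d/2$$

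on any fixed bounded interval of $s$. Meanwhile $A_+=o(s)$ and $A_-=d+o(1)$. So the split pattern holds on that interval. Taking the interval long makes $\|E\|_P$ as small as we wish at its end.

*Tracking.* Let $\tau_1$ be the first time at which $\bar q=(1-\eta)N$. Since $(Z^*)'$ is bounded, (6) shows that for large $N$, the error $\|E\|_P$ cannot rise through any fixed positive level before $\tau_1$. So the pattern persists, and $E(\tau_1)=o(1)$. We have

$$\frac{\bar q}N=\frac{\vartheta\tau(\vartheta\tau+\bar Y)}{H^2},\qquad\bar Y(\infty)=O(\eta)H.$$

It follows that $\vartheta\tau_1=H(1+O(\eta))$, and so $\tau_1=\Theta(N^2)$.

Let $\tau_2=e^{12\eta}\tau_1$. On $[\tau_1,\tau_2]$, the total variation of $Z^*$ is $O(\eta)H$, so (6) gives $\|E\|_P=O(\eta)H$. The slack there is $\Omega(H)$, so the pattern holds up to $\tau_2$. Substituting $\bar A=H(1+O(\eta))$ and $A_+=H(1-\lambda+O(\eta))$ into $Z^*$ gives

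$$Z(\tau_2)=H\big((1+\lambda,-1-\lambda,0)+O(\eta)\big).$$

*Release.* Consider any continuation of the solution of (4). Let $\mathcal R=\sum_{i=1}^4\ell(q_i)$, computed with the true splitter margins. At $\tau_1$, (5) gives $q_i\ge(1-2\eta)N$.

For $\tau\ge\tau_1$, Lemma 5.3 gives $A_\pm'\ge\vartheta/2$. So, at fixed $Z$, each $q_i$ grows at rate at least $q_i/\tau$. The motion of $Z$ contributes $-(\tau/N)e^{-N}\sum_kp_k(Z_k')^2\le0$ to $\mathcal R'$. Since $\ell/2\le g\le\ell$ on $[0,\infty)$, we get $\mathcal R'\le-N\mathcal R/(4\tau)$ as long as all $q_i\ge N/2$. Therefore

$$\mathcal R(\tau)\le4e^{-(1-2\eta)N}(\tau_1/\tau)^{N/4},$$

and this bound keeps all $q_i>N/2$. For $\tau\ge\tau_2$ and every choice of $\varsigma$,

$$|Z_k'|\le e^N\mathcal R\le4e^{-\eta N}(\tau_2/\tau)^{N/4}.$$

The remaining displacement is $o(1)$. Also $|Z_k'|\le\vartheta/4$, so every splitter pre-activation increases at rate at least $\vartheta/(4N)$. This gives the remaining transversal crossings, and uniqueness. ∎

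### C.2 Neurons Stay Together at Transversal Crossings

The *spread* of a set of neurons is $\max_{k,l}\|v_k/r_k-v_l/r_l\|$.

**Lemma C.1.** *Consider neurons of one sign during a bounded time interval on which their parameters are bounded and their $r_k$ are bounded below. Let $X'\subseteq X$ be a set on which their pre-activations initially have the same strict signs. Suppose that, for each $x\in X'$, their kinks occur within at most two subintervals. Suppose also that on each subinterval, all their pre-activations on $x$ move in one direction at speed at least $1/\mathrm{poly}$. Then their spread stays below*

$$\mathrm{poly}\cdot\Big(\text{initial spread}+\sum_{x\notin X'}\omega_x\|x\|\Big).$$

*Proof.* The vector $n_k=v_k/r_k$ satisfies $\dot n_k=F_k-n_k\langle n_k,F_k\rangle$. The difference $F_k-F_l$ involves only points with $\varsigma_{k,x}\ne\varsigma_{l,x}$. A disagreement on $x\in X'$ starts when the first neuron reaches the kink. It lasts at most poly times the spread at that moment. There are at most 32 such episodes. Apply Grönwall's inequality and induct over the episodes in order of their starting times. ∎

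### C.3 Random Initialization Selects the Split Solution

**Proof of Lemma 5.5.** By compactness, it suffices to consider sequences in which $\epsilon\to0$, the scale $\sigma$ is as small as we wish in terms of $\epsilon$, and $\bar\theta$ converges in $\mathcal K$. Here $o(1)$ refers to such a sequence.

*Step 1: passage to the limit system.* If all margins vanish, then $F_k=\tilde\mu$. The resulting linear flow has top eigenvalue $\|\tilde\mu\|$, and its other eigenvalues are nonpositive. So it satisfies

$$(v_k,r_k)=\sqrt{p_k}\,\tau\big((e_0,1)+o(1)\big)+O(\sigma).\tag{7}$$

For the true flow, fix a large $C$ and work while $\|\theta\|\le C\tau$ and $\tau\le\tau_3$. The weights give $F_{k,1}=O(\epsilon)$ and $F_{k,2}=O(\epsilon^2)$, while $F_{k,3}$ is negligible. Hence $|Y_k|+|Z_k|=O(\tau)+O_\epsilon(\sigma)$. Since $\Phi_{k,x}-c=O(|q_x^+|+|q_x^-|)$, it follows that

$$\|F_k-\tilde\mu\|=O(\epsilon\tau^2)+O_\epsilon(\sigma)\tau.$$

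The integral of this bound in $t$ is $o(1)$. Variation of constants proves (7) for the true flow, and so the bound $\|\theta\|\le C\tau$ persists.

Now $Y$ and $Z$ are uniformly Lipschitz in $\tau$. Take uniform limits of them, and weak limits of the $\varsigma$'s. Every such limit solves (4). By Lemma 5.3, $Y$ converges to the solution given there. It remains to identify $Z$.

*Step 2: the mirror coordinate before the split.* Let $h=(v_{k,2})_k$ and $t_0=1/\epsilon$. Since $\tilde\mu_2=0$, we have $h(t_0)=\sigma\bar h+O_\epsilon(\sigma^3)$. After $t_0$, we have $\sigma(1+t)\,\mathrm{poly}=o(\tau)$. So Step 1 gives

$$r_k=\sqrt{p_k}\,\tau(1+o(1)),\qquad Y_k=c(1-\kappa)\tau\big(1+O(\tau^2)+o(1)\big).$$

Let $T$ be the first time after $t_0$ at which a neuron reaches a splitter kink. We work on $[t_0,T]$ while $\|h\|\le2\sigma\|\bar h\|$, and show below that this bound persists. It gives $Z=O(\sigma/\epsilon^2)$, and hence $\tau(T)\to\tau_c$.

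The pre-activation on a trap point is a positive multiple of

$$\tau(z_0+o(1))+\frac{Y_kz_1+Z_kz_2}{H\epsilon}.$$

Note that $|z_2|\le|z_1|$ on $\mathcal T$. By Lemma 5.3, trap kinks in $[t_0,T]$ are met only by positive neurons near $\tau_c^0$, and they are crossed transversally.

Only mirror pairs of points affect $h$. The margins of a mirror pair of trap points differ by at most $\mathrm{poly}\cdot\tau\|h\|$. The signs of a neuron on the two points differ for a time at most $\mathrm{poly}\cdot\sigma$. So the total contribution of the trap points to $h$ is at most $\omega\cdot\mathrm{poly}\cdot\sigma=o(\sigma)$.

All splitter pre-activations are positive before $T$. By the mean value theorem, the splitters contribute to $\dot h$ the term

$$-\sum_{y=\pm1}\frac{2e^N}N|g'(\hat q_y)|\,\langle\beta_y,h\rangle\beta_y,\qquad\beta_y=\big((c+\bar cys_k)r_k\big)_k,$$

where $\hat q_y$ lies between $q_{x_+}^y$ and $q_{x_-}^y$. Replacing $r_k$ by $\sqrt{p_k}\,\tau$ causes an integrated error of $o(\sigma)$. After this replacement, the two vectors $\beta_y$ span $\Pi$.

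The resulting linear flow is nonexpansive and fixes $\Pi^\perp$. While $\tau\in[1,2]$, we have $\hat q_y=O(1/N)$, so the flow contracts $\Pi$ by a factor $\exp(-\Omega(e^N/N))$. This confirms the bound on $\|h\|$, and gives

$$h(T)/\sigma=\zeta+O\big(\exp(-\Omega(e^N/N))\big)+o(1).$$

On $\mathcal K$, the numbers $|\zeta_k|$ with $s_k=1$ are bounded below. So, for large $N$, $h_k(T)/\sigma$ is bounded away from zero, positive on $K_1$ and negative on $K_2$.

*Step 3: the split.* No kink is met between $t_0$ and $\tau=1$, and $I_{kl}(t_0)=O_\epsilon(\sigma^2)$. By (2), each cluster has spread $O_\epsilon(\sigma)$ at $\tau=1$. Lemma C.1 with $X'=X$ extends this to time $T$. So at $T$, all positive neurons have both splitter pre-activations $O_\epsilon(\sigma)$.

Write these pre-activations as $\sqrt{p_k}(A_k\pm Z_k)/N$. In the limit system at $\tau_c$, both splitters have $q^-=\tau_cP_-d/N$ and $q^+=\alpha q^-$. Therefore

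$$\delta_c:=g(q^+)-g(q^-)=\Omega(1/N).$$

By the uniform Lipschitz bounds, there is a window after $T$, of length independent of $\epsilon$ and $\sigma$, on which every positive neuron has $A_k'\in[-3\kappa,-\kappa/4]$ and

$$Z_k'=(1+o(1))\,e^N\bar c\,\delta_c\,(\varsigma_{k,x_+}-\varsigma_{k,x_-})+\text{error},\qquad|\text{error}|\le\kappa/8.\tag{8}$$

Take $k\in K_1$. By (8), it reaches its first splitter kink within time $O_\epsilon(\sigma)$. During that time $\|h\|=O_\epsilon(\sigma)$, and no trap kink is met, because $Y_k\to-\vartheta\tau_c\ne0$. So $h_k$ changes by $O_\epsilon(\sigma^2)$ and stays positive. The first kink is therefore that of $x_-$.

As long as $A_k+Z_k>0$, (8) gives $(A_k-Z_k)'\le-\kappa/8$ for every choice of $\varsigma_{k,x_-}$. So the neuron crosses this kink at once. After that, (8) gives

$$(A_k+Z_k)'\ge e^N\bar c\,\delta_c-4\kappa>0.$$

The neuron thus keeps the pattern $(+,-)$ for the rest of the window. The argument for $K_2$ is symmetric, and $K_3$ keeps the pattern $(+,+)$ if the window is short. Every limit of $Z$ therefore solves (5) just after $\tau_c$, and so it is the solution of Lemma 5.4.

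*Step 4: the groups stay together.* For each $K_j$, apply Lemma C.1 on $\tau\in[1,\tau_3]$, with $X'$ the set of control points. Transversality comes from Lemmas 5.3 and 5.4 and from (8). The spread is negligible, and by (2) so is $I_{kl}$. Finally, $v_{k,3}$ is negligible because $F_{k,3}$ is. ∎

## D Proofs for Phase III

**Proof of Lemma 5.7.** Let $t_3$ be the time corresponding to $\tau_3$. For large $\tau_3$, Lemmas 5.4 and 5.5 give $(Y_k,Z_k)(t_3)=H(\xi_j+O(\eta))$ for $k\in K_j$.

Let $M=\sum_kr_kv_{k,0}=M_++M_-$, split according to $s_k$. Let $Q$ be the smaller clock margin, and put $G=g(Q)$ and $\chi=\epsilon Q/c$. Then $Q=cB\Lambda\chi$. Let $T_*$ be the first time at which $\chi=1$. We show that the following conditions persist on $[t_3,T_*]$:

- (a) $Y_k$ and $Z_k$ stay within $\eta H$ of their values at $t_3$, and $|v_{k,3}|\le\epsilon$;
- (b) $|v_{k,0}^2/(p_kM)-1|\le4\eta$.

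Assume that they hold up to the current time. Every $x\in X$ has $x_0>0$, so $v_{k,0}$ increases. Conservation of $I_{kk}$ gives $r_k=v_{k,0}(1+O(\epsilon^2))$. Also $\chi=\epsilon^2M(1+O(\eta))$.

*The trap points are negligible.* By (a) and (b), for $k\in K_j$,

$$\nu r_kDv_k=\Lambda p_k\big((\chi,\sqrt\chi\,\xi_j,0)+O(\eta)\big).\tag{9}$$

At $\chi=1$, the group sums divided by $\Lambda$ are within $O(\eta)$ of the point of $\mathcal P(\rho)$ with $\lambda_1=\lambda_2=\lambda$. The trap margins are Lipschitz functions of the vectors (9), and $1-\sqrt\chi\le1-\chi$. So, if $B$ is large in terms of $\alpha$, $\rho$ and $R$, every trap margin satisfies

$$q\ge\Lambda\big(\rho-O(\eta)-cB(1-\chi)\big).\tag{10}$$

Since $G\ge e^{-Q}/2$, the choice of $\omega$ gives

$$\omega g(q)/G\le2e^{-\Lambda(\rho-\rho_2-O(\eta))}.$$

This is negligible for small $\eta$.

*Sideways motion is small.* For large $\tau_3$, (a) gives $\langle v_k,x\rangle\ge v_{k,0}x_0/2$ on the tilt, centering and splitter points. Their margins are therefore at least $2c_0M$, with $c_0>0$ independent of $\tau_3$ and $\epsilon$. Since $Q\le\epsilon M$,

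$$\frac{|F_{k,1}|}{\epsilon G}+\frac{|F_{k,2}|}{\epsilon^2G}\le Ce^{-c_0M}+\text{negligible},$$

and $F_{k,3}/G$ is negligible. Moreover $F_{k,0}=G_{s_k}(1+O(\epsilon^2))$, where $G_\pm=(g_{\rm clock}^\pm+\alpha g_{\rm clock}^\mp)/c$.

It follows that $\dot M\ge\alpha GM$. So the time spent with $\chi\le1$ is finite, and $\int G\,dt=O(\ln(1/\epsilon))$. Changing variables from $t$ to $M$, the total motion of $Y_k$ and $Z_k$ is at most

$$C'\int_{\tau_3^2/2}^\infty M^{-1/2}e^{-c_0M}\,dM+\text{negligible},$$

with $C'$ independent of $\tau_3$. For large $\tau_3$, this is less than $\eta H/2$. The motion of $v_{k,3}$ is negligible. So (a) holds with room to spare.

*Masses change little.* We have

$$\ln\frac{v_{k,0}(t)}{v_{k,0}(t_3)}=\int_{t_3}^tG_{s_k}\,dt+O(\epsilon^2\ln(1/\epsilon)).$$

So mass ratios within one sign change by a factor $1+o(1)$. Also,

$$\ln\frac{M_+}{M_-}=\ln\frac{P_+}{P_-}+2\int_{t_3}^t(G_+-G_-)\,dt+o(1).$$

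The clock margins differ by $(1-\alpha)\epsilon(M_+-M_-)$, so $G_+-G_-$ has the sign of $M_--M_+$. Hence $|\ln(M_+/M_-)|\le\ln(P_+/P_-)+o(1)$. Since $\Delta\le\eta$, this gives (b) with $3\eta$ in place of $4\eta$. Both conditions therefore persist up to $T_*$, which is finite.

*The parameter at $T_*$ is trapped.* Condition 1 follows from (a), (b), (9) and Lemma 5.1.

Within a group, $F_k-F_l$ comes only from trap points, so it is $G$ times a negligible quantity. By (2) and Lemma 5.5, $I_{kl}$ is still negligible at $T_*$. This gives condition 2.

At $T_*$, the clock contributes at most $\mathrm{poly}\cdot e^{-Q}/\omega=\mathrm{poly}\cdot e^{-\rho_2\Lambda}$ to $n\mathcal L$. The other control points satisfy the same bound, and by (10) so do the trap points. Since $\|\theta\|^2=2\epsilon^{-2}(1+O(\eta))$ and $\Lambda\epsilon^2=\nu$,

$$\tilde\gamma\ge\nu(\rho_2-O(\eta))/2>\nu\rho_1/2.$$

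This gives condition 3. ∎

## E Proofs for Phase IV

**Proof of Lemma 5.8.** Work up to the first time, if there is one, at which a neuron meets a kink. Until then, $I_{kl}$ is conserved within groups. Each $v_{k,0}$ increases while $r_k>0$, and $r_k^2\ge v_{k,0}^2-\epsilon^8$. So $r_k>1/2$ throughout. By (2), each group has spread $O(\epsilon^4)$.

Let $M=\sum_kr_kv_{k,0}\le\|\theta\|^2/2$ and $U_j=M^{-1}\sum_{k\in K_j}r_kDv_k$. The smaller margin of the trap point $\nu Dz$ is $\nu ML_z(U)$. By Theorem 3.1, it is at least $\nu\rho_1M$. So $U\in\mathcal P(\rho_1)\subseteq\mathcal P(\rho_0)$.

By Lemma 5.1, the direction of $\sum_{k\in K_j}r_kv_k=MD^{-1}U_j$ is $e_0+O(\epsilon)$. Since the spread is $O(\epsilon^4)$ and $\|D\|=O(\epsilon^{-3})$,

$$\frac{Dv_k}{v_{k,0}}=\frac{U_j}{U_{j,0}}+O(\epsilon)\qquad(k\in K_j).\tag{11}$$

By compactness of $\mathcal P(\rho_0)$, these vectors stay a fixed distance from the hyperplanes $z^\perp$ with $z\in\mathcal T$. Equation (11) also gives $\langle v_k,x\rangle/v_{k,0}=x_0+O(\epsilon)>0$ on the tilt, centering and splitter points. The clock pre-activation is positive as well. So there is no first kink.

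Lemma 5.1 now gives $\gamma(\theta)\le\nu\rho M/\|\theta\|^2\le\nu\rho/2$ at all later times. By Theorem 3.1, the direction converges. By (2), neurons of one group that are nonzero in the limit are parallel. Therefore

$$f_{\theta^\infty}(x)=\phi(l_1)+\phi(l_2)-\phi(-l_3),$$

where $l_1,l_2,l_3$ are linear functions of $x$, linearly independent by Lemma 5.1. Where their signs are $(+,+,-)$, the decision boundary is $l_1+l_2+l_3=0$. Where their signs are $(+,-,+)$, it is $l_1+\alpha l_2+\alpha l_3=0$. Both pieces are nonempty, and they are open subsets of different hyperplanes. ∎

**Proof of Corollary 4.3.** First we note that Lemma 5.8 is stable under perturbing the inputs. A perturbation of size $o(1)$ changes each $L_z(U)$ by $o(\|U\|)$. Since $\mathcal P(\rho)$ is bounded, $\min_zL_z(U)\le C-\|U\|/C$ on $\{u_0=1\}$ for some $C$. So the perturbed constraints at level $\rho_1$ still imply $U\in\mathcal P(\rho_0)$. The strict signs obtained from (11) persist, and the margin bound becomes $\nu(\rho+o(1))/2$. The optimum $\gamma^*$ is continuous in the data.

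Now fix $\sigma<\sigma_0$. Suppose that there are symmetric datasets converging to $\mathcal S$, each with a trajectory from $\sigma\mathcal K$ that violates the conclusion. By the Arzelà–Ascoli theorem, a subsequence of these trajectories converges locally uniformly. The limit solves (1) for $\mathcal S$ and starts in $\sigma\mathcal K$.

By Lemma 5.7, the limit is trapped at some finite time. The conditions of Definition 5.6 are open in the parameter and the data. So all late members of the subsequence are trapped at that time. By the first paragraph they satisfy the conclusion, which is a contradiction. ∎
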